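\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Dimension-Free Convex Domination of Rademacher Sums and a Vector-Valued $\pi/2$ Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every vector-valued Rademacher sum $\sum_i X_iv_i$ is dominated in the convex order by the Gaussian sum $\sum_i\sqrt{1+C\ell_i}\,Z_iv_i$, where $\ell_i$ is the leverage score of $v_i$ and $C$ is a universal constant. If the vectors span a $d$-dimensional normed space and all $\ell_i\le\beta^2$, we show that the ratio of $\E\|\sum_iX_iv_i\|$ to $\E\|\sum_iZ_iv_i\|$ lies between $1-C\beta^2\log(ed)$ and $1+C\beta^2$. Neither $\beta^2$ nor $\log(ed)$ can be replaced by a quantity of smaller order. The case $d=1$ is a recent theorem of Yu. The proof of the domination interpolates through lattice Gaussians and controls the curvature of the interpolating densities by a discrete Cram\'er--Rao inequality. As an application, for every $f:\{\pm1\}^n\to\R^k$ we find a function on Gaussian space with the same distribution whose level-1 weight is at least that of $f$ minus $Ck\theta^2$, where $\theta$ is the largest norm of a level-1 coefficient of $f$. This error has the optimal order.
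\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent uniform signs, and let $Z_1,Z_2,\dots$ be independent standard Gaussian variables. For vectors $v_1,\dots,v_n$ in a real vector space, not all zero, consider
\[
W=\sum_{i=1}^nX_iv_i,\qquad G=\sum_{i=1}^nZ_iv_i .
\]
Suppose first that the $v_i$ are real numbers with $\sum_iv_i^2=1$ and $\max_i|v_i|\le\beta$. K\"onig, Sch\"utt, and Tomczak-Jaegermann \cite{KST} showed that $\E|W|$ differs from $\E|G|=\sqrt{2/\pi}$ by $O(\beta)$, and Yu \cite{Yu} recently obtained the optimal order $O(\beta^2)$. For vectors in a normed space, the classical comparison \cite[Chapter 4]{LT} is
\begin{equation}
\E\norm{W}\le\sqrt{\pi/2}\;\E\norm{G}.\label{eq:classical}
\end{equation}
Equality holds for a single vector. It is natural to ask whether the factor $\sqrt{\pi/2}$ can be replaced by $1+o(1)$ when the coefficients are small, uniformly over all normed spaces, and if so at what rate.

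To measure the size of a coefficient we use its \emph{leverage score}
\[
\ell_i=\sup_{\phi}\frac{\phi(v_i)^2}{\sum_j\phi(v_j)^2},
\]
where $\phi$ ranges over the linear functionals that do not vanish on all the $v_j$. We have $0\le\ell_i\le1$ and $\sum_i\ell_i=d$, the dimension of the span. The condition $\max_i\ell_i\le\beta^2$ says exactly that every scalar sum $\phi(W)$, once normalized, satisfies the hypothesis of \cite{KST,Yu}. Our main theorem holds for all convex functions, with no dependence on the dimension.

\begin{thm}[Dimension-Free Convex Domination]\label{thm:main}
There is a universal constant $C$ such that, for all vectors $v_1,\dots,v_n$ and every real-valued convex function $F$ on their span,
\begin{equation}
\E F\Big(\sum_{i=1}^nX_iv_i\Big)\le\E F\Big(\sum_{i=1}^n\sqrt{1+C\ell_i}\;Z_iv_i\Big).\label{eq:main}
\end{equation}
In particular, if $\max_i\ell_i\le\beta^2$, then $\E F(W)\le\E F\big((1+C\beta^2)G\big)$.
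\end{thm}

For example, let $T$ be a bounded subset of a subspace of $\R^n$ whose orthogonal projection has diagonal entries at most $\beta^2$. Then the Rademacher complexity of $T$ is at most $1+C\beta^2$ times its Gaussian complexity. For norms we also prove the reverse inequality, in which the dimension has to appear.

\begin{thm}[Small-Coefficient Khintchine Inequality in Normed Spaces]\label{thm:norm}
There is a universal constant $C$ such that, whenever $v_1,\dots,v_n$ span a $d$-dimensional normed space and $\max_i\ell_i\le\beta^2$,
\begin{equation}
1-C\beta^2\log(ed)\le\frac{\E\norm{W}}{\E\norm{G}}\le1+C\beta^2.\label{eq:norm}
\end{equation}
\end{thm}

The case $d=1$ is the theorem of \cite{Yu}. To see that the orders are optimal, take $m$ copies of each of the vectors $e_1/\sqrt m,\dots,e_d/\sqrt m$ in $\ell_\infty^d$, so that $\beta^2=1/m$. For $d=1$, Stirling's formula shows that the ratio in \eqref{eq:norm} is
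\[
1+\frac{(-1)^{m+1}}{4m}+O(m^{-2}).
\]
Hence $\beta^2$ is needed on both sides of \eqref{eq:norm}, and also in Theorem \ref{thm:main}. For large $d$ we have $\norm{W}_\infty\le\sqrt m$ and $\E\norm{G}_\infty\ge c\sqrt{\log d}$. The ratio is then at most $1/2$ for $m=\lfloor\frac{c^2}{4}\log d\rfloor$, so $\log(ed)$ cannot be replaced by $o(\log d)$. We do not determine the best constants $C$.

In this example, with $m$ fixed and $d\to\infty$, the vector $W$ lies in a cube of vanishing Gaussian measure. Thus Theorem \ref{thm:main} remains informative where the central limit theorem fails. Multivariate normal approximations such as \cite{Bonis,Zhilova} work at the scale $(\sum_i\ell_i^2)^{1/2}$, which here equals $\beta\sqrt d$. Talagrand's comparison of Bernoulli and Gaussian averages \cite{Tal}, developed further in \cite{Sharma}, has an error that grows with the cardinality of the index set. Eaton \cite{Eaton} and Pinelis \cite{Pinelis} obtained domination by $G$ itself, but for smaller classes of test functions, such as those with a convex second derivative, which exclude the absolute value. Van Handel \cite{vH} proved convex domination for all subgaussian vectors, at the cost of a universal factor. To our knowledge, even a factor $1+o(1)$ in \eqref{eq:classical}, uniform over normed spaces as $\beta\to0$, has not appeared before.

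Our proof of Theorem \ref{thm:main} turns the signs into Gaussians continuously. As in \cite{Yu}, the error is expressed through the zero-bias transformation \cite{GR}. It is governed by a lower bound on the Hessian of the log-density of the interpolating vector. The Gaussian part present at time $t$ gives the bound $-1/t$, which is not integrable. We therefore pass through lattice Gaussians. Their light tails cost variance of order $t$, but keep the variance of every exponential tilt above a multiple of $\sqrt t$, and this leads to an integrable bound. The lower estimate in Theorem \ref{thm:norm} rests on a vector analogue of the small-ball estimate used in \cite{Yu}.

\section{Preliminaries}

Throughout, $C$ denotes a universal constant whose value may change. In Sections 2--4 we discard zero vectors, identify the span with $\R^d$, and choose coordinates in which $\sum_iv_iv_i^{\top}=I$. Then $G$ is a standard Gaussian vector and $\ell_i=|v_i|^2$, where $|\cdot|$ is the Euclidean norm. The numbers $P_{ij}=\langle v_i,v_j\rangle$ satisfy
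\begin{equation}
v_i=\sum_jP_{ij}v_j,\qquad\sum_jP_{ij}^2=\ell_i.\label{eq:frame}
\end{equation}
We write $\partial_i=\langle v_i,\nabla\rangle$, so that $\sum_i\partial_i^2=\Delta$. We will use the fact that sums and mixtures of log-convex functions are log-convex.

\subsection{A Path of Lattice Gaussians}

For $0\le p\le1/2$, let $\mu_p$ be the law on the odd integers given by
\[
\mu_p(m)\propto p^{(m^2-1)/8}.
\]
Thus $\mu_0$ is the Rademacher law. For $\xi\sim\mu_p$, put $\sigma_p^2=\E\xi^2\ge1$ and
\[
z_p(x)=\tfrac12\,\E\big[|\xi|\ind{|\xi|>|x|}\big],\qquad w_p(x)=\partial_p\,\E(|\xi|-|x|)_+ .
\]
Here $z_p/\sigma_p^2$ is the zero-bias density of $\xi$. For $p>0$ we have $w_p(x)=\frac1{8p}\Cov(\xi^2,(|\xi|-|x|)_+)$, which is nonnegative because both arguments increase with $|\xi|$. If $f''$ is bounded and continuous, symmetry and Taylor's formula give
\[
\E[\xi f'(\xi)]=\int f''z_p\,dx,\qquad\partial_p\,\E f(\xi)=\frac12\int f''w_p\,dx .
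\]

Let $\eta\le1/e$ be a small positive constant, to be fixed in Lemma \ref{lem:one}, such that $\sigma_p^2\le2$ for $p\le\eta$. For $0\le r\le1$ set
\[
p=\eta r,\qquad a=a(r)=\sqrt{1-r}/\sigma_p .
\]
The variable $a\xi$ has variance $1-r$. It is a Rademacher variable at $r=0$ and vanishes at $r=1$. For $0<r<1$, the preceding identities yield
\begin{equation}
2\frac{d}{dr}\E f(a\xi)+\E f''(a\xi)=\int f''(ax)\,\tau_r(dx),\label{eq:gen}
\end{equation}
where
\[
\tau_r=\mu_p+(a^2)'z_p\,dx+\eta a^2w_p\,dx .
\]
The signed measure $\tau_r$ is symmetric, and taking $f(x)=x^2$ shows that its total mass is zero.

Let $\tau=\mu_0-\frac12\mathbf 1_{[-1,1]}\,dx$. The exponents $(m^2-1)/8$ are nonnegative integers that grow quadratically, so $\sum_me^{8|m|}|\partial_p\mu_p(m)|\le C$ for $p\le1/2$. Consequently, with constants independent of $\eta$ and $r$,
\begin{equation}
(a^2)'=-1+O(\eta),\qquad\int e^{7|x|}\,d|\tau_r-\tau|\le C\eta.\label{eq:perturb}
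\end{equation}

\subsection{A One-Dimensional Estimate}

\begin{lem}\label{lem:one}
The following holds if $\eta$ is a sufficiently small universal constant. Let $0<r<1$, $0\le\gamma\le1$, and $\kappa\ge0$. Suppose that
\[
h(x)=e^{-\gamma x^2/2}\int e^{\lambda x}\,\nu(d\lambda)
\]
is bounded, where $\nu$ is a positive measure, and that $h''(0)\ge-\kappa h(0)$. Then
\[
\int h\,d\tau_r\ge-C(\kappa+\gamma^2)\int h\,d\mu_{\eta r}.
\]
\end{lem}

\begin{proof}
Put $p=\eta r$ and $h_\lambda(x)=e^{-\gamma x^2/2}\cosh\lambda x$. By \eqref{eq:perturb}, $A:=\frac12\int x^2\,d\tau_r=\frac13+O(\eta)$ lies in $[0,1]$. We claim that for every real $\lambda$,
\begin{equation}
\int h_\lambda\,d\tau_r\ge A(\lambda^2-\gamma)-C\gamma^2.\label{eq:tilt}
\end{equation}

Case 1: $|\lambda|\le6$. Let $R_\lambda(x)=\cosh\lambda x-1-\lambda^2x^2/2$. Then $0\le R_\lambda(x)\le C\lambda^4e^{7|x|}$ and
\[
h_\lambda(x)=1+\tfrac12(\lambda^2-\gamma)x^2+R_\lambda(x)+O\big((\gamma\lambda^2+\gamma^2)e^{7|x|}\big).
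\]
Moreover,
\[
\int R_\lambda\,d\tau=\sum_{k\ge2}\frac{\lambda^{2k}}{(2k)!}\Big(1-\frac1{2k+1}\Big)\ge\frac{\lambda^4}{30}.
\]
For small $\eta$, \eqref{eq:perturb} therefore gives
\[
\int h_\lambda\,d\tau_r\ge A(\lambda^2-\gamma)+\frac{\lambda^4}{60}-C\gamma\lambda^2-C\gamma^2,
\]
and \eqref{eq:tilt} follows by completing the square.

Case 2: $|\lambda|>6$. Let $c_m=\mu_p(m)h_\lambda(m)$, and let $m\ge3$ be odd. We have $(\log h_\lambda)''\ge-1$ and $\mu_p(m)=p^{(m-1)/2}\mu_p(m-2)$. Hence, for $0\le u\le1$,
\[
\mu_p(m)h_\lambda(m-2u)\le e^{1/2}\mu_p(m)h_\lambda(m)^{1-u}h_\lambda(m-2)^u\le e^{1/2}p^{u(m-1)/2}(c_m+c_{m-2}).
\]
Since $z_p\le2m\mu_p(m)$ on $(m-2,m)$, integration in $u$ gives
\[
\int_{m-2}^mh_\lambda z_p\,dx\le\frac{C(c_m+c_{m-2})}{\log(1/p)}.
\]
Summing over $m$ and using symmetry,
\[
\int_{|x|>1}h_\lambda z_p\,dx\le\frac{C}{\log(1/\eta)}\int h_\lambda\,d\mu_p .
\]
On $(-1,1)$ we have $z_p=\frac12+O(\eta)$, so
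\[
\int_{-1}^1h_\lambda z_p\,dx\le(1+C\eta)\frac{\sinh\lambda}{\lambda}\le(1+C\eta)\frac{\cosh\lambda}{6}.
\]
Finally, $\int h_\lambda\,d\mu_p\ge(1-C\eta)e^{-1/2}\cosh\lambda$. Since $w_p\ge0$ and $e^{-1/2}-\frac16>\frac14$, for small $\eta$ we obtain
\[
\int h_\lambda\,d\tau_r\ge\tfrac14\cosh\lambda\ge\lambda^2 .
\]
This proves \eqref{eq:tilt}.

Integrating \eqref{eq:tilt} against $\nu$ and using the symmetry of $\tau_r$, we get
\[
\int h\,d\tau_r\ge Ah''(0)-C\gamma^2h(0)\ge-(\kappa+C\gamma^2)h(0).
\]
It remains to note that $h(0)\le\frac12e^{1/2}(h(1)+h(-1))\le C\int h\,d\mu_p$.
\end{proof}

From now on $\eta$ is fixed, and constants may depend on it.

\subsection{Curvature of Smoothed Lattice Gaussians}

The next lemma bounds the covariance of a lattice Gaussian from below, whatever its center. Its first step is an inequality of Regev and Stephens-Davidowitz \cite{RS}, whose short proof we recall. Its second step is a finite-difference Cram\'er--Rao argument in the spirit of \cite{CR}.

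\begin{lem}\label{lem:lattice}
Let $\Gamma$ be a positive semidefinite $N\times N$ matrix with all $\Gamma_{jj}\le1$. Let $\alpha_j\ge1$ and $Q=\Gamma+\diag(\alpha_j)$, and write $|x|_Q^2=x^\top Qx$. For $c\in\R^N$, let $\pi_c(k)\propto e^{-|k-c|_Q^2/2}$ be a probability measure on $\Z^N$. Then
\[
\Cov(\pi_c)\succeq(\Gamma+\Lambda)^{-1},
\]
where $\Lambda$ is diagonal with $\Lambda_{jj}=C\big(e^{\alpha_j/2}+\sum_l\Gamma_{jl}^2\big)$.
\end{lem}

\begin{proof}
Step 1: Reduction to $c=0$. Define
\[
\Theta(x)=\sum_{k\in\Z^N}e^{-|k-x|_Q^2/2},\qquad H(x)=\Big(\sum_{k\in2\Z^N+b}e^{-|k-x|_Q^2/4}\Big)_{b\in\{0,1\}^N}.
\]
The parallelogram law gives $\Theta(x)\Theta(y)=\langle H(x+y),H(x-y)\rangle$, and in particular $|H(x)|^2=\Theta(x)\Theta(0)$. By the Cauchy--Schwarz inequality,
\[
\Theta(x)^2\Theta(y)^2\le\Theta(0)^2\,\Theta(x+y)\Theta(x-y).
\]
Taking logarithms and letting $y\to0$ shows that $\nabla^2\log\Theta(x)\succeq\nabla^2\log\Theta(0)$. Since $\nabla^2\log\Theta(c)=-Q+Q\Cov(\pi_c)Q$, it follows that $\Cov(\pi_c)\succeq\Cov(\pi_0)$.

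Step 2: The centered measure. Let $k\sim\pi:=\pi_0$. Write $e^{-k^\top\Gamma k/2}=\E_\phi e^{\mathrm i\langle k,\phi\rangle}$ with $\phi\sim\mathcal N(0,\Gamma)$. Then $\pi(k_j=m)$ is proportional to
\[
e^{-\alpha_jm^2/2}\,\E_\phi\Big[e^{\mathrm im\phi_j}\prod_{l\ne j}\sum_{u\in\Z}e^{-\alpha_lu^2/2+\mathrm iu\phi_l}\Big].
\]
Each inner sum is positive by Poisson summation. Hence $\pi(k_j=m)\le e^{-\alpha_jm^2/2}\pi(k_j=0)$, and
\begin{equation}
\pi(k_j\ge1)=\pi(k_j\le-1)\le2e^{-\alpha_j/2}.\label{eq:rare}
\end{equation}

Define the difference operators
\[
D_jf(k)=\begin{cases}f(k+e_j)-f(k),&k_j\le0,\\ f(k)-f(k-e_j),&k_j\ge1.\end{cases}
\]
For $f$ of at most exponential growth, summation by parts gives $\E D_jf=\E[T_jf]$, where
\begin{gather*}
T_j=T_j^+-T_j^-+\ind{k_j\ge1}-\ind{k_j\le0},\\
T_j^+=\ind{k_j\le1}\frac{\pi(k-e_j)}{\pi(k)},\qquad T_j^-=\ind{k_j\ge0}\frac{\pi(k+e_j)}{\pi(k)}.
\end{gather*}
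In particular $\E[Tk^\top]=I$. Also $\E T_j^++\E T_j^-=\pi(k_j\le0)+\pi(k_j\ge1)=1$.

Since $\pi(k\pm e_j)^2=e^{Q_{jj}}\pi(k)\pi(k\pm2e_j)$, we have
\[
\E(T_j^+)^2=e^{Q_{jj}}\pi(k_j\le-1),\qquad\E(T_j^-)^2=e^{Q_{jj}}\pi(k_j\ge2).
\]
Together with \eqref{eq:rare} and $Q_{jj}\le\alpha_j+1$, this gives $\E T_j^2\le Ce^{\alpha_j/2}$.

Now let $l\ne j$. Increasing $k_l$ by one multiplies $T_j^\pm$ by $e^{\pm\Gamma_{jl}}$. As $|\Gamma_{jl}|\le1$, we obtain the pointwise bound
\[
\big|D_lT_j-\Gamma_{jl}(T_j^++T_j^-)\big|\le\Gamma_{jl}^2(T_j^++T_j^-).
\]
Taking expectations gives $|\E[T_lT_j]-\Gamma_{jl}|\le\Gamma_{jl}^2$. By diagonal dominance, $\E[TT^\top]\preceq\Gamma+\Lambda$. With $V=(\Gamma+\Lambda)^{-1}$, we conclude that
\[
0\preceq\E\big[(k-VT)(k-VT)^\top\big]\preceq\Cov(\pi)-2V+V.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:curv}
Let $S$ be a positive definite $d\times d$ matrix, and let $U$ have columns $2u_1,\dots,2u_N\in\R^d$. Suppose that $\Gamma=U^\top S^{-1}U$ has diagonal entries at most one. Let $\rho$ be the density of
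\[
\sum_{j=1}^N\xi_ju_j+S^{1/2}G+Y,
\]
where $\xi_j\sim\mu_{p_j}$ with $0<p_j\le1/e$, the random vector $Y$ is arbitrary, and all terms are independent. Then, everywhere on $\R^d$,
\[
\nabla^2\log\rho\succeq-(S+U\Lambda^{-1}U^\top)^{-1},
\]
where $\Lambda$ is diagonal with $\Lambda_{jj}=C\big(p_j^{-1/2}+\sum_l\Gamma_{jl}^2\big)$. For $N=0$ the bound is $-S^{-1}$.
\end{lem}

\begin{proof}
Suppose first that $Y=0$, and write $\xi_j=2k_j+1$. Given that the sum equals $y$, the law of $k$ is a measure $\pi_c$ as in Lemma \ref{lem:lattice}, with $\alpha_j=\log(1/p_j)$. Therefore
\[
\begin{aligned}
\nabla^2\log\rho(y)&=-S^{-1}+S^{-1}U\Cov(\pi_c)U^\top S^{-1}\\
&\succeq-S^{-1}+S^{-1}U(\Gamma+\Lambda)^{-1}U^\top S^{-1}.
\end{aligned}
\]
By the Woodbury identity, the last expression is $-B^{-1}$ with $B=S+U\Lambda^{-1}U^\top$. This bound says that $\rho(y)e^{y^\top B^{-1}y/2}$ is log-convex. That property passes to mixtures of translates of $\rho$, which covers a general $Y$.
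\end{proof}

\section{Proof of Theorem \ref{thm:main}}

A convex function is an increasing limit of maxima of finitely many affine functions, and these can be mollified with uniformly small error. We may thus assume that $F$ is smooth and convex, with bounded first and second derivatives.

The $i$th sign starts to move at time $\ell_i$. For $0\le t\le2$, let $t_i=\min\{(t-\ell_i)_+,1\}$, and call $i$ \emph{active} if $0<t_i<1$. For $t>0$ put
\[
\omega_i(t)=\frac{\ell_i}{\sqrt t}+\frac{\ell_i^2}{(t+\ell_i)^2}+\sum_jP_{ij}^2\frac{\ell_j}{(t+\ell_j)^2}.
\]
By \eqref{eq:frame}, $\int_0^2\omega_i\le5\ell_i$. With a universal constant $K$ to be chosen below, define
\[
s_i(t)=\ell_i+t_i+K\int_0^t\omega_i,\qquad Y_t=\sum_i\Big(a(t_i)\xi_i+\sqrt{s_i(t)}\,Z_i\Big)v_i,
\]
where the variables $\xi_i\sim\mu_{\eta t_i}$ and $Z_i$ are all independent.

The vector $Y_0$ is $W$ plus an independent centered Gaussian. At the other end, $Y_2=\sum_i\sqrt{s_i(2)}\,Z_iv_i$ with $s_i(2)\le1+(1+5K)\ell_i$. By Jensen's inequality, it suffices to show that $\E F(Y_t)$ is nondecreasing in $t$.

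The Gaussian part of $Y_t$ has covariance $S=\sum_js_j(t)v_jv_j^\top$, and
\begin{equation}
s_j(t)\ge\ell_j,\qquad s_j(t)\ge\min\{t,1\},\qquad S\succeq\min\{t,1\}I.\label{eq:S}
\end{equation}
We use only these lower bounds on $s_j$, so the constants below do not depend on $K$. For an active index $i$, let $\rho_i$ be the density of $Y_t-a(t_i)\xi_iv_i$. We claim that
\begin{equation}
\partial_i^2\log\rho_i\ge-C\omega_i(t)\quad\text{on }\R^d.\label{eq:curv}
\end{equation}

If $t>1/2$, Lemma \ref{lem:curv} with $N=0$ gives $\partial_i^2\log\rho_i\ge-2\ell_i$, which suffices. Let $t\le1/2$, and set $J=\{j\ne i:4\ell_j\le t\}$. For $j\in J$ we have $3t/4\le t_j\le1/2$, and hence $1/2\le a(t_j)\le1$. Apply Lemma \ref{lem:curv} with $u_j=a(t_j)v_j$ and $p_j=\eta t_j$ for $j\in J$, putting the remaining lattice terms into $Y$. By \eqref{eq:S},
\[
\Gamma_{jj}\le\frac{4\ell_j}{t}\le1,\qquad\sum_{l\in J}\Gamma_{jl}^2\le16|S^{-1}v_j|^2\le\frac{16\ell_j}{t^2},\qquad p_j^{-1/2}\le\frac C{\sqrt t}.
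\]
Thus $\nabla^2\log\rho_i\succeq-B^{-1}$ for a matrix $B=\sum_jb_jv_jv_j^\top$, where $b_j\ge s_j(t)$ for every $j$, and $1/b_j\le C(t^{-1/2}+\ell_j/t^2)$ for $j\in J$. If $j\notin J$ and $j\ne i$, then $t<4\ell_j$ and $1/b_j\le1/\ell_j$. In both cases,
\[
\frac1{b_j}\le C\Big(\frac1{\sqrt t}+\frac{\ell_j}{(t+\ell_j)^2}\Big)\qquad(j\ne i).
\]
Since $\ell_i<t\le1/2$, we also have $P_{ii}^2/b_i\le\ell_i^2/t\le4\ell_i^2/(t+\ell_i)^2$. By \eqref{eq:frame} and the Cauchy--Schwarz inequality, $\langle v_i,y\rangle^2\le(\sum_jP_{ij}^2/b_j)\,y^\top By$ for all $y$. Hence
\[
v_i^\top B^{-1}v_i\le\sum_j\frac{P_{ij}^2}{b_j}\le C\omega_i(t),
\]
which proves \eqref{eq:curv}.

For $y\in\R^d$, let $h_{i,y}(x)=\rho_i(y-a(t_i)xv_i)$. The density $\rho_i$ is a mixture of Gaussian densities with covariance $S$. Therefore $h_{i,y}$ has the form required in Lemma \ref{lem:one}, with
\[
\gamma=a(t_i)^2\,v_i^\top S^{-1}v_i\le\frac{\ell_i}{\min\{t,1\}}\le\min\Big\{1,\frac{4\ell_i}{t+\ell_i}\Big\}.
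\]
By \eqref{eq:curv}, we may take $\kappa=C\omega_i(t)$ in that lemma. Since $\gamma^2\le16\omega_i(t)$, we get
\begin{equation}
\int h_{i,y}\,d\tau_{t_i}\ge-C_1\omega_i(t)\int h_{i,y}\,d\mu_{\eta t_i}=-C_1\omega_i(t)\rho(y),\label{eq:point}
\end{equation}
where $\rho$ is the density of $Y_t$ and $C_1$ is universal.

The function $t\mapsto\E F(Y_t)$ is continuous, and it is differentiable outside a finite set. By \eqref{eq:gen} and the heat equation,
\[
2\frac d{dt}\E F(Y_t)=\sum_{i\text{ active}}\int\partial_i^2F(y)\Big(\int h_{i,y}\,d\tau_{t_i}\Big)dy+K\sum_i\omega_i(t)\int\partial_i^2F(y)\rho(y)\,dy .
\]
Since $\partial_i^2F\ge0$, \eqref{eq:point} shows that this is nonnegative for $K=C_1$. This proves \eqref{eq:main}. The last assertion of the theorem follows by adding an independent centered Gaussian vector.\qed

\section{Proof of Theorem \ref{thm:norm}}

The upper bound is a special case of Theorem \ref{thm:main}. For the lower bound, write
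\[
\delta=\beta^2,\qquad L=\log(ed),\qquad M=\E\norm W,\qquad F_s(x)=\E\norm{x+\sqrt s\,G}.
\]
We may assume that $\delta L\le1/2$, and we will show that $\E\norm G\le(1+C\delta L)M$. Let $W^{(i)}=W-X_iv_i$. For $s>0$ and $x\in\R^d$, define
\[
\psi_i(u)=\E\,\partial_i^2F_s(x+W^{(i)}+uv_i).
\]
Averaging over $X_i$, we obtain
\begin{equation}
\begin{gathered}
\E\Delta F_s(x+W)=\sum_i\frac{\psi_i(1)+\psi_i(-1)}2,\\
\E\langle W,\nabla F_s(x+W)\rangle=\sum_i\frac12\int_{-1}^1\psi_i(u)\,du\le M.
\end{gathered}\label{eq:zb}
\end{equation}
The last inequality holds because $F_s$ is $1$-Lipschitz for $\norm{\cdot}$. The second derivative of the norm along $v_i$ is a positive measure, so $\psi_i$ is a mixture of Gaussian functions of $u$. In particular,
\begin{equation}
(\log\psi_i)''\ge-\ell_i/s.\label{eq:psi}
\end{equation}

\subsection{Small-Ball Estimate}

For the absolute value, the next lemma bounds the density of $W$ after smoothing at scale $\beta$.

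\begin{lem}\label{lem:ball}
If $s\ge\delta L$, then for all $x\in\R^d$ and all $i$,
\[
\E\Delta F_s(x+W)\le CM,\qquad\E\,\partial_i^2F_s(x+W^{(i)})\le C\ell_iM .
\]
\end{lem}

\begin{proof}
Let $M_*=\sup_x\E\Delta F_s(x+W)$, which is finite because the norm is Lipschitz. Since $0\le\partial_i^2F_s\le\ell_i\Delta F_s$, we have $\frac12(\psi_i(u)+\psi_i(u-2))\le\ell_iM_*$ for all $u$ and $x$. Hence $\psi_i\le2\ell_iM_*$, and it suffices to bound $M_*$.

For $K\ge1$, put $\chi_i=\log(\psi_i+\ell_iM_*/(Kd))$. By \eqref{eq:psi} and the stability of log-convexity under sums, $\chi_i''\ge-1/L$. The range of $\chi_i$ has length at most $\log(1+2Kd)\le L\log(3K)$. Since
\[
\chi_i\big(u+L\chi_i'(u)\big)\ge\chi_i(u)+\tfrac12L\chi_i'(u)^2,
\]
it follows that $|\chi_i'|\le\sqrt{2\log(3K)}$. With $A_K=e^{2\sqrt{2\log(3K)}}$, we thus have
\[
\psi_i(\pm1)\le A_K\Big(\psi_i(u)+\frac{\ell_iM_*}{Kd}\Big)\qquad(|u|\le1).
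\]
Average over $u$, sum over $i$, and use \eqref{eq:zb} and $\sum_i\ell_i=d$. This gives $M_*\le A_K(M+M_*/K)$. Choosing $K$ with $A_K\le K/2$ completes the proof.
\end{proof}

\subsection{Fourth-Derivative Estimate}

From now on we take $x=0$ in the definition of $\psi_i$.

\begin{lem}\label{lem:four}
If $s\ge3\delta L$, then for all $u$ and $i$,
\[
|\psi_i''(u)|\le C\Omega(s)\Big(\psi_i(u)+\frac{\ell_iM}{d}\Big),\qquad\Omega(s):=\delta L\big(s^{-1/2}+s^{-3/4}\big)+\frac{\delta^2L^2}{s^2}.
\]
\end{lem}

\begin{proof}
Let $r=s/3$, $\gamma=\delta/r$, and $q=2L$, so that $q\ge2$ and $q\gamma\le2$. Let $G,G'$ be standard Gaussian vectors, independent of each other and of the signs. Put
\[
\Psi=\partial_i^2F_r\big(W^{(i)}+uv_i+\sqrt r\,(G+G')\big)\ge0,\qquad\zeta_j=\frac{\langle v_j,G\rangle}{\sqrt r},\qquad\zeta'=\frac{\langle v_i,G'\rangle}{\sqrt r}.
\]
Then $\psi_i(u)=\E\Psi$, and Gaussian integration by parts gives $\psi_i''(u)=\E[\zeta_i\zeta'\Psi]$. By \eqref{eq:frame},
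\[
\zeta_i=\sum_{j\ne i}c_j\zeta_j,\qquad c_j=\frac{P_{ij}}{1-\ell_i},\qquad\sum_{j\ne i}c_j^2=\frac{\ell_i}{1-\ell_i}\le2\delta .
\]

For $j\ne i$, tilting by $e^{-X_j\zeta_j-\ell_j/(2r)}$ translates $\sqrt r\,G$ by $-X_jv_j$. This removes $X_j$ from the argument of $\Psi$. Consequently,
\[
\E\big[(X_j\cosh\zeta_j-\sinh\zeta_j)\zeta'\Psi\big]=\E\big[X_je^{-X_j\zeta_j}\zeta'\Psi\big]=0 .
\]
It follows that $\psi_i''(u)=\E[(H+R)\zeta'\Psi]$, where
\[
H=\sum_{j\ne i}c_je^{-\ell_j/(2r)}X_j\cosh\zeta_j,\qquad R=\sum_{j\ne i}c_j\big(\zeta_j-e^{-\ell_j/(2r)}\sinh\zeta_j\big).
\]

Since $\|\cosh\zeta_j\|_{L^q}\le e^{q\gamma/2}\le e$, the Khintchine and Minkowski inequalities give $\|H\|_{L^q}\le C\sqrt{q\delta}$. The Hermite expansion of $R$ contains only odd degrees $k\ge3$. Its component $R_k$ of degree $k$ satisfies
\[
\|R_k\|_{L^2}^2=\frac1{k!}\sum_{j,l\ne i}c_jc_l\Big(\frac{P_{jl}}r\Big)^k\le\frac{2\gamma^k}{k!},
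\]
because $\sum_l|P_{jl}|^k\le\delta^{k-1}$. Gaussian hypercontractivity \cite[Chapter 5]{Janson} states that $\|R_k\|_{L^q}\le(q-1)^{k/2}\|R_k\|_{L^2}$. Hence $\|R\|_{L^q}\le C(q\gamma)^{3/2}$. The variable $\zeta'$ is independent of $(H,R)$ and has $\|\zeta'\|_{L^q}\le\sqrt{q\gamma}$, so
\begin{equation}
\|H\zeta'\|_{L^q}\le\frac{C\delta L}{\sqrt s},\qquad\|R\zeta'\|_{L^q}\le\frac{C\delta^2L^2}{s^2}.\label{eq:HR}
\end{equation}

If $0\le\Phi\le b\,\ell_iM$, then H\"older's inequality and $d^{1/q}\le2$ give, for every random variable $V$,
\begin{equation}
\E|V\Phi|\le\|V\|_{L^q}(\E\Phi)^{1-1/q}(b\,\ell_iM)^{1/q}\le2b^{1/q}\|V\|_{L^q}\Big(\E\Phi+\frac{\ell_iM}d\Big).\label{eq:holder}
\end{equation}
Khintchine's inequality, applied to a norming functional of $v_i$, shows that $\norm{v_i}\le C\sqrt{\ell_i}\,M$. One Gaussian integration by parts then gives
\[
\Psi\le\norm{v_i}\sqrt{\ell_i/r}\le C\ell_iM/\sqrt s .
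\]
For $V=H\zeta'$ we apply \eqref{eq:holder} with $\Phi=\Psi$, so that $b^{1/q}\le C(1+s^{-1/4})$. The variable $V=R\zeta'$ does not involve the signs, so for it we may take $\Phi=\E[\Psi\mid G,G']$. In this case $b\le C$ by Lemma \ref{lem:ball}. Combining these bounds with \eqref{eq:HR} proves the lemma.
\end{proof}

\subsection{Completion of the Proof}

Homogeneity of the norm and the heat equation give
\begin{equation}
F_s(x)=\langle x,\nabla F_s(x)\rangle+s\Delta F_s(x).\label{eq:euler}
\end{equation}
Let $\phi(s)=(1+s)^{-1/2}\,\E F_s(W)$, which tends to $\E\norm G$ as $s\to\infty$. At $s_0=3\delta L$, equations \eqref{eq:zb} and \eqref{eq:euler} and Lemma \ref{lem:ball} give $\phi(s_0)\le(1+C\delta L)M$. Moreover,
\[
\begin{aligned}
\phi'(s)&=\frac{\E\Delta F_s(W)-\E\langle W,\nabla F_s(W)\rangle}{2(1+s)^{3/2}}\\
&=\frac1{8(1+s)^{3/2}}\sum_i\int_{-1}^1(1-u^2)\psi_i''(u)\,du .
\end{aligned}
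\]
For $s\ge s_0$ and $|u|\le1$, \eqref{eq:psi} implies that $\psi_i(u)\le e^{1/2}(\psi_i(1)+\psi_i(-1))$. Thus $\sum_i\psi_i(u)\le CM$ by Lemma \ref{lem:ball}. Lemma \ref{lem:four} now yields
\[
\E\norm G\le\phi(s_0)+CM\int_{s_0}^\infty\frac{\Omega(s)}{(1+s)^{3/2}}\,ds\le(1+C\delta L)M,
\]
which proves the lower bound in \eqref{eq:norm}.\qed

\section{Application to Level-1 Fourier Weight}

The $\pi/2$ theorem says that a Boolean function with small level-1 coefficients cannot have much more level-1 weight than a Gaussian halfspace. Theorem \ref{thm:main} extends this comparison, with an error of optimal order, to vector-valued functions with any prescribed distribution.

\subsection{The Vector-Valued $\frac\pi2$ Theorem}

For $f:\{\pm1\}^n\to\R^k$, write
\[
\widehat f_{\{i\}}=\E[f(X)X_i],\qquad W_1(f)=\sum_{i=1}^n\big|\widehat f_{\{i\}}\big|^2 .
\]
Let $\theta=\theta_1\ge\theta_2\ge\cdots$ be the numbers $|\widehat f_{\{i\}}|$ in decreasing order, followed by zeros. For a bounded measurable function $g:\R^N\to\R^k$ and $Z=(Z_1,\dots,Z_N)$, put $W_1(g)=\sum_{j\le N}|\E[g(Z)Z_j]|^2$.

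\begin{thm}[Vector-Valued $\frac\pi2$ Theorem]\label{thm:pi}
There is a universal constant $C$ with the following property. For every $f:\{\pm1\}^n\to\R^k$ there is a bounded measurable $g:\R^{k+1}\to\R^k$ such that $g(Z)$ has the same law as $f(X)$ and
\[
W_1(f)\le W_1(g)+C(\theta_1^2+\dots+\theta_k^2)\le W_1(g)+Ck\theta^2 .
\]
\end{thm}

If $g$ is $\{\pm1\}$-valued, then $W_1(g)\le2/\pi$, and we recover Yu's bound $W_1(f)\le2/\pi+C\theta^2$ \cite{Yu}. More generally, if $f$ is $\{\pm1\}$-valued and $\mathbb P(f=1)=\mathbb P(Z_1\ge t)$, then $W_1(g)$ is largest for a halfspace. Therefore
\[
W_1(f)\le\frac2\pi e^{-t^2}+C\theta^2,
\]
with $C$ independent of the bias. Bounds with an error linear in $\theta$ appear in \cite[Chapter 5]{OD} and, for arbitrary bias, in \cite[Theorem 14]{EMR}. For partitions into three parts, the Gaussian maximum is $9/(8\pi)$ by a theorem of Khot and Naor \cite{KN}. Thus every $f:\{\pm1\}^n\to\{e_1,e_2,e_3\}$ satisfies $W_1(f)\le9/(8\pi)+C\theta^2$.

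The error $k\theta^2$ has the optimal order in both parameters. Indeed, let the coordinates of $f$ be majority functions on $k$ disjoint blocks of the same large odd size. Every $g$ with the same law has $W_1(g)\le2k/\pi$, while the expansion for majority in \cite{Yu} gives
\[
W_1(f)=\frac{2k}\pi+\frac{k\theta^2}2+O(k\theta^4).
\]

\subsection{Proof of Theorem \ref{thm:pi}}

We may assume that $W_1(f)>0$. Take $v_i=\widehat f_{\{i\}}\in\R^k$, and let $A$ be the positive semidefinite square root of $\sum_i(1+C\ell_i)v_iv_i^\top$, with $C$ as in \eqref{eq:main}. Since $0\le\ell_i\le1$ and $\sum_i\ell_i\le k$,
\[
\|A\|_{\mathrm{HS}}^2=W_1(f)+\varepsilon,\qquad\varepsilon:=C\sum_i\ell_i|v_i|^2\le C(\theta_1^2+\dots+\theta_k^2).
\]

Strassen's theorem \cite{Strassen} states that two integrable laws on $\R^k$ in convex order are the marginals of a two-step martingale. By Theorem \ref{thm:main}, we can therefore couple $W$ with a standard Gaussian vector $Z'=(Z_1,\dots,Z_k)$ so that $\E[AZ'\mid W]=W$. Take $X$ conditionally independent of $Z'$ given $W$. Then $\E[AZ'\mid X]=W$.

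One more independent coordinate $Z_{k+1}$ suffices to sample $f(X)$ from its conditional law given $Z'$. This defines a function $g$ for which $(g(Z),Z')$ has the same law as $(f(X),Z')$. By the Cauchy--Schwarz inequality,
\[
W_1(f)=\E\langle f(X),W\rangle=\E\langle g(Z),AZ'\rangle\le\sqrt{W_1(g)}\,\|A\|_{\mathrm{HS}} .
\]
Consequently,
\[
W_1(g)\ge\frac{W_1(f)^2}{W_1(f)+\varepsilon}\ge W_1(f)-\varepsilon,
\]
which proves the theorem.\qed

\begin{thebibliography}{99}

\bibitem{KST}
H. K\"onig, C. Sch\"utt, and N. Tomczak-Jaegermann.
Projection constants of symmetric spaces and variants of Khintchine's inequality.
\emph{J. Reine Angew. Math.}, 511:1--42, 1999.

\bibitem{Yu}
L. Yu.
A sharp small-coefficient variant of Khintchine's inequality and the sharp $\pi/2$ theorem.
arXiv:2608.29703, 2026.

\bibitem{LT}
M. Ledoux and M. Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

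\bibitem{Bonis}
T. Bonis.
Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem.
\emph{Probab. Theory Related Fields}, 178:827--860, 2020.

\bibitem{Zhilova}
M. Zhilova.
Sharp and explicit Berry--Esseen inequalities over convex sets.
arXiv:2611.13106, 2026.

\bibitem{Tal}
M. Talagrand.
Gaussian averages, Bernoulli averages, and Gibbs' measures.
\emph{Random Structures Algorithms}, 21:197--204, 2002.

\bibitem{Sharma}
S. Sharma.
Dimension-free comparison estimates for suprema of some canonical processes.
arXiv:2312.14308.

\bibitem{Eaton}
M. L. Eaton.
A note on symmetric Bernoulli random variables.
\emph{Ann. Math. Statist.}, 41:1223--1226, 1970.

\bibitem{Pinelis}
I. Pinelis.
Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition.
\emph{Ann. Statist.}, 22:357--368, 1994.

\bibitem{vH}
R. van Handel.
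On the subgaussian comparison theorem. Preprint, 2025.

\bibitem{GR}
L. Goldstein and G. Reinert.
Stein's method and the zero bias transformation with application to simple random sampling.
\emph{Ann. Appl. Probab.}, 7:935--952, 1997.

\bibitem{RS}
O. Regev and N. Stephens-Davidowitz.
An inequality for Gaussians on lattices.
\emph{SIAM J. Discrete Math.}, 31:749--757, 2017.

\bibitem{CR}
D. G. Chapman and H. Robbins.
Minimum variance estimation without regularity assumptions.
\emph{Ann. Math. Statist.}, 22:581--586, 1951.

\bibitem{Janson}
S. Janson.
\emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{OD}
R. O'Donnell.
\emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{EMR}
R. Eldan, D. Mikulincer, and P. Raghavendra.
Noise stability on the Boolean hypercube via a renormalized Brownian motion.
arXiv:2208.06508, 2022.

\bibitem{KN}
S. Khot and A. Naor.
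Approximate kernel clustering.
\emph{Mathematika}, 55:129--165, 2009.

\bibitem{Strassen}
V. Strassen.
The existence of probability measures with given marginals.
\emph{Ann. Math. Statist.}, 36:423--439, 1965.

\end{thebibliography}
\end{document}
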